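# The Breakdown Point of Dictionary-Based Robust PCA with Column Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many outliers are tolerated by the convex program that splits a data matrix into a low-rank part and a part that is column-sparse in a known thin dictionary. Let $\gamma$ be the largest column leverage of the low-rank part, and let $\theta$ be the smallest non-zero principal angle between its column space and the span of an orthonormal dictionary. If these two subspaces meet only at the origin, the worst-case threshold is exactly $\sin^2(\theta/2)/\gamma$ outliers. If they overlap partially, it depends on the condition number $\kappa$ of the low-rank part and has order $\sin^2\theta/(\gamma\max\{\kappa\cos\theta,\kappa^{2/3}\})$. For fixed $\theta<\pi/2$, the leading constant tends to one as $\kappa$ grows. In particular, one outlier can defeat the program for every regularization parameter, on perfectly incoherent data where Outlier Pursuit succeeds without the dictionary. For random dictionaries and outliers, we find the exact-recovery phase transition in closed form.

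**Index Terms:** Robust PCA, outlier identification, dictionary, breakdown point, lower bounds.

## I. Introduction

Prior knowledge about anomalies is expected to make them easier to find. In hyperspectral imaging, for instance, the background is approximately low-rank, while a few pixels contain a target whose spectral signatures are known. Rambhatla, Li, Ren and Haupt [1] model such data as

$$M=L+DS.$$

Here $L\in\mathbb R^{n\times m}$ has rank $r$, the dictionary $D\in\mathbb R^{n\times d}$ is known, and $S$ has $s$ non-zero columns, called *outliers*. They locate the outliers by solving

$$\min_{\hat L,\hat S}\ \|\hat L\|_*+\lambda\|\hat S\|_{1,2}\quad\text{s.t.}\quad M=\hat L+D\hat S. \tag{D-RPCA(C)}$$

They prove a sufficient condition for recovery, and their simulations suggest that the program is much more robust than its dictionary-free counterpart. We ask how far their deterministic guarantee can be improved, and answer with recovery theorems and matching counterexamples.

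### A. Background

For $D=I$, the program is Outlier Pursuit (OP), due to Xu, Caramanis and Sanghavi [2]. OP succeeds when $s$ times the largest inlier leverage is at most $9/121$, whatever the singular values of $L$ [2, Thm. 1]. Zhang et al. [3] allow more outliers under further assumptions, and Maunu and Lerman [4] study the limits of adversarial subspace recovery. These works do not involve a dictionary. Mardani, Mateos and Giannakis [5] and Chen and Wang [6] give sufficient conditions with a dictionary, but for entry-wise sparsity.

The closest result is [1, Thm. 3], which develops [7]. It requires an incoherence parameter $\mu$ to satisfy $(1+\sqrt r)\mu<1$. Consequently, every principal angle between the dictionary and the column space of $L$ must have cosine below $1/(1+\sqrt r)$. The theorem does not apply when these subspaces intersect, as they must when $r+d>n$. We know of no later improvement and no dictionary-dependent lower bound for this program.

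### B. Our Contributions

**Disjoint case.** When the subspaces meet only at the origin, we enlarge the interval of regularization parameters in [1] and remove the requirement of near-orthogonality. For orthonormal dictionaries, the resulting threshold is exact at every angle and rank.

**Overlapping case.** When the subspaces intersect and neither contains the other, no guarantee can be based on incoherence alone. We find the optimal dependence on the condition number. It is $\kappa^{-1}$ at fixed oblique angles and $\kappa^{-2/3}$ at a right angle.

**Random data.** In the synthetic model of [1] with $r+d<n$, we find the exact phase transition. Its success region includes linear rank together with a constant fraction of outliers.

Section II fixes the setting. Section III states the deterministic results and Section IV proves them, with the lemmata proved in the Appendix. Section V treats random data, and Section VI concludes.

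*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{1,2}$ for the sum of column norms, and $P_{\mathcal G}$ for the orthogonal projector onto $\mathcal G$. The symbols $X_j$ and $X_T$ select columns, except that $V_T$ selects rows of the right singular factor $V$. If $X=U_X\Sigma_XV_X^\top$ is a compact SVD, then $\operatorname{pol}(X)=U_XV_X^\top$.

## II. Preliminaries

### A. Success and Breakdown

Let $L=U\Sigma V^\top$ be a compact SVD, let $\mathcal U$ be the column space of $L$, and let $T=\operatorname{csupp}(S)$ be the set of outliers, with $s=|T|\ge1$. As in [2], we assume $M_j\notin\mathcal U$ for $j\in T$.

**Definition D.1.** The program *succeeds* at $\lambda$ if every minimizer has $\operatorname{col}(\hat L)=\mathcal U$ and $\operatorname{csupp}(\hat S)=T$. It *breaks down* if, for every $\lambda>0$, no minimizer satisfies $\emptyset\ne\operatorname{csupp}(\hat S)\subseteq T$.

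Success is the goal set by the oracle model of [1]. Breakdown is stronger than lack of success: however the program is tuned, it either flags nothing or flags an inlier.

We use two standard facts. First, by [8],

$$\partial\|X\|_*=\{\operatorname{pol}(X)+W:\ \|W\|\le1,\ X^\top W=0,\ WX^\top=0\}.$$

Second, a feasible pair is a minimizer exactly when some $\Gamma$ satisfies

$$\Gamma\in\partial\|\hat L\|_*,\qquad D^\top\Gamma\in\lambda\,\partial\|\hat S\|_{1,2}. \tag{1}$$

### B. Conditions on the Dictionary

The dictionary has full column rank. Its frame bounds $0<\alpha_\ell\le\alpha_u$ are the extreme eigenvalues of $D^\top D$, and $\chi=\alpha_u/\alpha_\ell$. We call $D$ *orthonormal* if $D^\top D=I$.

### C. Relevant Subspaces

Put $\mathcal R=\operatorname{col}(D)$, $\mathcal K=\mathcal U\cap\mathcal R$ and $\mathcal R'=\mathcal R\cap\mathcal K^\perp$. We always assume $\mathcal R\not\subseteq\mathcal U$, since otherwise there can be no outliers. Define the Friedrichs angle $\theta\in(0,\pi/2]$ by

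$$\cos\theta=\|P_{\mathcal R'}P_{\mathcal U}\|.$$

We call $\mathcal K=\{0\}$ the *disjoint* case and $\{0\}\ne\mathcal K\ne\mathcal U$ the *overlapping* case. In the remaining case, $\mathcal K=\mathcal U$, the program with an orthonormal dictionary is OP applied to $D^\top M$.

Suppose $\mathcal K\ne\mathcal U$. A leading singular pair of $P_{\mathcal R'}:\mathcal U\cap\mathcal K^\perp\to\mathcal R'$ gives unit vectors $u\in\mathcal U\cap\mathcal K^\perp$, $z\in\mathcal R'$ and $w\in\mathcal U^\perp$ such that

$$z=u\cos\theta+w\sin\theta,\qquad P_{\mathcal R}u=z\cos\theta,\qquad P_{\mathcal R}w=z\sin\theta. \tag{2}$$

### D. Incoherence Measures and Parameters

The parameters called $\gamma_{\mathbf V}$ and $\xi_c$ in [1] are

$$\gamma=\max_j\|V^\top e_j\|^2\ge r/m,\qquad \xi=\max_j\|D^\top UV^\top e_j\|.$$

We measure the number of outliers by $x=s\gamma$, so that $\|V_T\|^2\le x$. With $\kappa=\sigma_1(L)/\sigma_r(L)$, define

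$$q=\max\{\cos\theta,\kappa^{-1/3}\},\qquad \Psi=\frac{\sin^2\theta}{\kappa q}=\frac{\sin^2\theta}{\max\{\kappa\cos\theta,\kappa^{2/3}\}}.$$

## III. Main Results

### A. Exact Threshold for the Disjoint Case

**Theorem 1.** *Let $\mathcal K=\{0\}$. Put $\varphi=\arcsin\|V_T\|$ and $\rho=\sqrt x\,\sin\varphi/\cos^2\varphi$. If $\varphi<\theta$ and $\rho<1$, then $(L,S)$ is the unique minimizer whenever*

$$\frac{1+\rho}{1-\rho}\,\xi<\lambda<\sqrt{\frac{\alpha_\ell}{s}}\,\sin(\theta-\varphi). \tag{3}$$

*In particular, if $D$ is orthonormal and $s\gamma<\sin^2(\theta/2)$, then $\lambda=\sqrt\gamma$ gives exact recovery.*

The interval (3) contains the interior of the interval in [1, Thm. 3]; see Appendix C. The final bound cannot be raised for any orthonormal dictionary or any column space.

**Theorem 2.** *Fix an orthonormal $D$ and an $r$-dimensional subspace $\mathcal U\not\subseteq\mathcal R$. Let $s,N$ be positive integers with $\sin^2(\theta/2)<s/N<1$. There is an instance with column space $\mathcal U$, $m=rN$, $\gamma=r/m$, $\kappa=1$ and $s$ outliers on which the program breaks down.*

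### B. Threshold for the Overlapping Case

**Theorem 3.** *For any $\mathcal K$, the following hold.*

*(a) If $s\gamma<\Psi/(37\chi)$, the program succeeds at $\lambda=\frac16\sqrt{\alpha_\ell\Psi/s}$.*

*(b) For $\theta<\pi/2$ and $\delta\in(0,1)$, there is $\kappa_0(\theta,\delta)$ with the following property. If $\kappa\ge\kappa_0$ and $s\gamma\le(1-\delta)\Psi/\chi$, the program succeeds at $\lambda=\sqrt{(1-\delta/2)\alpha_\ell\Psi/s}$.*

**Theorem 4.** *Fix any $D$ and any $r$-dimensional $\mathcal U$ with $\{0\}\ne\mathcal K\ne\mathcal U$. Let $\kappa\ge1$, and let $s,N$ be positive integers with*

$$8\chi\Psi\le s/N\le1/2.$$

*There is an instance with column space $\mathcal U$, $m=rN$, $\gamma=r/m$, condition number $\kappa$ and $s$ outliers on which the program breaks down. For $\theta<\pi/2$ and $\delta>0$, the constant $8$ can be replaced by $1+\delta$ once $\kappa\ge\kappa_1(\theta,\delta)$.*

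For an orthonormal dictionary and condition number at most $\kappa$, the worst-case thresholds are therefore as follows. In the second row, Theorem 2 supplies the upper bound when $8\Psi\ge1/2$.

| Position of the subspaces | Threshold for $s\gamma$ |
|---|---|
| Disjoint | exactly $\sin^2(\theta/2)$ |
| Overlapping | between $\Psi/37$ and $8\Psi$ |
| Overlapping, fixed $\theta<\pi/2$, $\kappa\to\infty$ | $(1+o(1))\sin\theta\tan\theta/\kappa$ |
| Overlapping, $\theta=\pi/2$ | $\Theta(\kappa^{-2/3})$ |

*Remark.* The inliers in both counterexamples have leverage at most $1/(N-s)$. Hence OP succeeds on them whenever $s/N\le9/130$, by [2, Thm. 1]. Now take $s=1$, $N\ge15$ and $\kappa\ge(8\chi N)^{3/2}$ in Theorem 4. A single outlier defeats D-RPCA(C) at every $\lambda$, although the dictionary is correct and $\gamma$ is as small as possible. Discarding the dictionary restores recovery.

## IV. Proof of Main Results

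### A. Proof of Theorem 1

We first construct a dual certificate for arbitrary $\mathcal K$. We use the oracle problem of [2] and a least-norm correction, as in [1], [2], [5].

Assume that $B=L_{T^c}$ has rank $r$. Let $(L^\circ,S^\circ)$ minimize the objective under the additional constraints $\operatorname{col}(L^\circ)\subseteq\mathcal U$ and $\operatorname{csupp}(S^\circ)\subseteq T$. Such a pair exists because $(L,S)$ is feasible and the objective is coercive. We have $L^\circ_{T^c}=B$, and $S_j^\circ\neq0$ for $j\in T$. The columns of $L^\circ-L=D(S-S^\circ)$ lie in $\mathcal K$.

Regard $G=(L^\circ L^{\circ\top})^{1/2}$ as a positive definite operator on $\mathcal U$. Let $H$ have the columns $S_j^\circ/\|S_j^\circ\|$, $j\in T$, and put

$$E=G^{-1}L^\circ=\operatorname{pol}(L^\circ),\quad C=B^\dagger L_T^\circ,\quad \varphi=\arcsin\|E_T\|,\quad \eta=\lambda\sqrt{s/\alpha_\ell}.$$

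For $j\in T$ and $Da\in\mathcal U$, the line through $(L^\circ,S^\circ)$ in the direction $(Dae_j^\top,-ae_j^\top)$ satisfies all the constraints. Along this line the objective is differentiable at $(L^\circ,S^\circ)$, so $a^\top(\lambda H_j-D^\top E_j)=0$.

Thus the columns of $\lambda H-D^\top E_T$ are orthogonal to $\ker(P_{\mathcal U^\perp}D)$. Hence there is a matrix $W_T$, with columns in $P_{\mathcal U^\perp}\mathcal R$, such that

$$D^\top W_T=\lambda H-D^\top E_T.$$

Set $W_{T^c}=-W_TC^\top$ and $\Gamma=E+W$. Since $BC=L_T^\circ$, $\|H\|\le\sqrt s$ and $P_{\mathcal R}=(D^\dagger)^\top D^\top$, we have

$$P_{\mathcal U}W=0,\quad WL^{\circ\top}=0,\quad D^\top\Gamma_T=\lambda H,\quad \|P_{\mathcal R}\Gamma_T\|\le\eta. \tag{4}$$

**Lemma 5.** *The program succeeds if* **(C1)** $\|W\|<1$ *and* **(C2)** $\|D^\top\Gamma_j\|<\lambda$ *for all $j\notin T$. If also $\mathcal K=\{0\}$, its unique minimizer is $(L,S)$.*

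**Lemma 6.** *If $\eta<\sin(\theta-\varphi)$, then* (C1) *holds.*

Under the hypotheses of Theorem 1, $\|V_T\|<1$, so $B$ has rank $r$. Since $\mathcal K=\{0\}$, we have $L^\circ=L$, and the two definitions of $\varphi$ agree. The upper bound in (3) gives (C1).

For $j\notin T$, the corresponding column of $C^\top$ is

$$c_j=V_T(I-V_T^\top V_T)^{-1}V^\top e_j.$$

It satisfies $\|c_j\|_1\le\sqrt s\,\|c_j\|\le\rho$. Each column of $D^\top W_T$ has norm at most $\lambda+\xi$. The lower bound in (3) therefore gives

$$\|D^\top\Gamma_j\|\le\xi+(\lambda+\xi)\rho<\lambda,$$

which is (C2).

For the last assertion, write $x=\sin^2\varphi_0$ with $\varphi\le\varphi_0<\theta/2$. Then $\rho\le\tan^2\varphi_0<1$ and $\xi\le\sqrt\gamma\cos\theta$. Thus

$$\frac{1+\rho}{1-\rho}\,\xi\le\frac{\sqrt\gamma\cos\theta}{\cos2\varphi_0}<\sqrt\gamma=\frac{\sin\varphi_0}{\sqrt s}<\frac{\sin(\theta-\varphi)}{\sqrt s}.\qquad\blacksquare$$

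### B. Proof of Theorem 2

Both counterexamples use repeated columns, a standard device for lower bounds; see [4, Example 1]. Partition the column indices into blocks $I_1,\dots,I_r$ of size $N$, and choose $T\subset I_1$ of size $s$. Put $v_i=\mathbf 1_{I_i}/\sqrt N$ and $t=\mathbf 1_T/\sqrt s$, and take $u,z,w$ from (2).

The next lemma shows that flagging only outliers requires a small $\lambda$.

**Lemma 7.** *Let $M_0$ have column space $\mathcal U$ and identical columns on $T$. Suppose $\operatorname{pol}(M_0)t=h\sin\psi$ for a unit vector $h\in\mathcal U$ and $\psi\in[0,\pi/2)$. Put $M=M_0-\varepsilon zt^\top$. If some minimizer has $\emptyset\ne\operatorname{csupp}(\hat S)\subseteq T$, then*

$$\lambda\sqrt{s/\alpha_u}\le\|P_{\mathcal R}(h\sin\psi-w\cos\psi)\|+o(1)$$

*as $\varepsilon\downarrow0$. The error term does not depend on $\lambda$.*

Extend $u_1=u$ to an orthonormal basis $u_1,\dots,u_r$ of $\mathcal U$. Define

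$$L=\sum_i u_iv_i^\top,\qquad DS=-\varepsilon zt^\top,\qquad \psi=\arcsin\sqrt{s/N}\in(\theta/2,\pi/2).$$

Suppose some minimizer has $\emptyset\ne\operatorname{csupp}(\hat S)\subseteq T$. By (2) and Lemma 7, applied with $M_0=L$ and $h=u$,

$$\lambda\sqrt s\le|\sin(\theta-\psi)|+o(1).$$

Since $|\theta-\psi|<\psi$, a sufficiently small $\varepsilon$, fixed in advance, ensures that

$$0<\lambda\sqrt N<1. \tag{5}$$

We next symmetrize the minimizer. Let $\Pi$ be the identity on $\operatorname{span}(u,w)$ and minus the identity on its orthogonal complement. By (2), $\Pi$ commutes with $P_{\mathcal R}$. Let $J$ be diagonal, with entries $1$ on $I_1$ and $-1$ elsewhere.

The map $X\mapsto\Pi XJ$ fixes $M$. Applied to $(\hat L,D\hat S)$, it preserves feasibility, column supports and the objective, because $D$ is orthonormal. The same is true of permutations of $T$. Since $\mathcal R\cap\operatorname{span}(u,w)=\operatorname{span}(z)$, averaging over these symmetries produces a minimizer with

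$$\hat L=L+czt^\top\quad\text{for some }c\in\mathbb R.$$

Take $\Gamma$ from (1) for this minimizer, and put $y=\Gamma^\top z$. Then $|y_j|\le\lambda$ for every $j$.

*Case 1: $c\ne0$.* Since $s<N$, the first block of $\hat L$ has column space $\operatorname{span}(u,w)$. This plane contains $z$ and is orthogonal to the other blocks. Hence $y=\operatorname{pol}(\hat L)^\top z$ is a unit vector supported on $I_1$, contradicting (5).

*Case 2: $c=0$.* Now $\hat S=S$, so $y_j=-\lambda$ on $T$. Also $\Gamma v_1=u$. Therefore

$$\cos\theta=y^\top v_1\le\lambda(N-2s)/\sqrt N=\lambda\sqrt N\cos2\psi.$$

This contradicts (5), because $\cos2\psi<\cos\theta$ and $\cos\theta\ge0$. $\blacksquare$

### C. Proof of Theorem 3

We use the certificate of Section IV-A. Since $x<1$, the inequality

$$BB^\top=U\Sigma(I-V_T^\top V_T)\Sigma U^\top\succeq(1-x)LL^\top \tag{6}$$

shows that $B$ has rank $r$.

The difficulty is that $L^\circ$ can now absorb components of the outliers lying in $\mathcal K$. This may make $\|E_T\|$ much larger than $\|V_T\|$. The following estimate controls the increase.

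**Lemma 8.** *If $x/(1-x)\le\eta^2<1/9$, then*

$$\sin\varphi\le3\eta+\eta\sqrt{\frac{\kappa\cos\varphi}{1-9\eta^2}}.$$

Our choice of $\lambda$ gives $\eta=b\sqrt\Psi$, where $b=1/6$ in (a) and $b=\sqrt{1-\delta/2}$ in (b). We always have $\Psi\le1$, and $\Psi\to0$ as $\kappa\to\infty$. Thus in both cases, taking $\kappa_0$ large in (b),

$$\chi x/(1-x)<\eta^2<1/9. \tag{7}$$

Suppose that $\sin(\theta-\varphi)\le\eta$. Then $\sin\theta\le\sin\varphi+\eta$ and $\cos\varphi\le\cos\theta+\eta$. These bounds are immediate if $\varphi\ge\theta$, and follow from the addition formulas otherwise. Applying Lemma 8 and dividing by $\sin\theta$ gives

$$1\le\frac{4b}{\sqrt{\kappa q}}+b\sqrt{\frac{\cos\theta+\eta}{q(1-9\eta^2)}}. \tag{8}$$

In (a), we have $\kappa q\ge1$ and $\eta\le\kappa^{-1/3}/6\le q/6$. The right side of (8) is then at most $\frac23+\frac16\sqrt{14/9}<1$. In (b), $q=\cos\theta$ for large $\kappa$, and the right side tends to $b<1$.

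Both cases contradict (8). Hence $\eta<\sin(\theta-\varphi)$, and Lemma 6 gives (C1). Together with (4), this implies $\|\Gamma\|\le1$.

By construction, the rows of $\Gamma_{T^c}$ lie in the row space of $B$, so $\Gamma_j=\Gamma_{T^c}B^\dagger L_j$ for $j\notin T$. Using (6) and (7),

$$\|D^\top\Gamma_j\|^2\le\alpha_uL_j^\top(BB^\top)^\dagger L_j\le\frac{\alpha_u\gamma}{1-x}<\lambda^2.$$

This is (C2), and Lemma 5 applies. $\blacksquare$

### D. Proof of Theorem 4

We place the dominant singular direction of $L$ close to $\mathcal K$. Each outlier is a background column from which most of that shared component has been removed.

Let $k\in\mathcal K$ be a unit vector and put $x=s/N$. Define

$$\psi=\arccos q\le\theta,\qquad \omega=\arctan\frac{\tan\psi}{\kappa\sqrt x},$$

$$h=u\cos\omega+k\sin\omega,\qquad h'=u\sin\omega-k\cos\omega.$$

Complete $h',h$ to an orthonormal basis $h',h,u_3,\dots,u_r$ of $\mathcal U$, and set

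$$L=\kappa h'v_1^\top+hv_2^\top+\sum_{i\ge3}u_iv_i^\top.$$

This matrix has $\gamma=1/N$ and condition number $\kappa$. Obtain $M_0$ by replacing each column of $L$ in $T$ with $h\tan\psi/\sqrt s$, and put $M=M_0-\varepsilon zt^\top$. Then

$$M-L=(h\tan\psi-\kappa\sqrt x\,h'-\varepsilon z)\,t^\top.$$

By the choice of $\omega$, the first two terms in parentheses sum to a multiple of $h\sin\omega-h'\cos\omega=k$. Thus $M-L=DS$ with $\operatorname{csupp}(S)=T$, and every outlier lies outside $\mathcal U$.

Suppose some minimizer has $\emptyset\ne\operatorname{csupp}(\hat S)\subseteq T$. We derive incompatible bounds on $\lambda$. Write $\tau=\sqrt{\Psi/x}$.

**Upper bound on $\lambda$.** Let $\tilde v_1$ be the normalized indicator of $I_1\setminus T$. We have

$$M_0=\kappa\sqrt{1-x}\,h'\tilde v_1^\top+h(v_2+t\tan\psi)^\top+\sum_{i\ge3}u_iv_i^\top. \tag{9}$$

The left factors are orthogonal, as are the right factors, so $\operatorname{pol}(M_0)t=h\sin\psi$. Moreover,

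$$\|h-u\|\sin\psi\le\tan\omega\sin\psi=\frac{\sin^2\psi}{\kappa q\sqrt x}\le\frac{\Psi}{\sqrt x}.$$

Lemma 7 and (2) now give

$$\lambda\sqrt{N/\alpha_\ell}\le\sqrt\chi\left(\frac{\sin(\theta-\psi)}{\sqrt x}+\tau^2\right)+o(1). \tag{10}$$

If $q=\cos\theta$, then $\sin(\theta-\psi)=0$. Otherwise, $\sin(\theta-\psi)\le\sin\theta\cos\psi=\sqrt\Psi$.

**Lower bound on $\lambda$.** The matrix $\hat L$ contains $L_{T^c}$ as a submatrix. The optimal value is therefore at least

$$\|L_{T^c}\|_*=\kappa\sqrt{1-x}+r-1.$$

Consider the feasible pair whose sparse part consists of the $k$-components of the columns in $I_1\setminus T$. By (9) and the triangle inequality, its objective is at most

$$\kappa\sqrt{1-x}\,\sin\omega+\sec\psi+(r-2)+\varepsilon+\lambda\kappa(1-x)\sqrt{N/\alpha_\ell}.$$

Here $\sin\omega\le\tan\omega\le\tau/\sqrt{\kappa q}$ and $(\sec\psi-1)/\kappa\le\sin^2\psi/(\kappa q)\le\Psi$. Compare the two values, divide by $\kappa\sqrt{1-x}$, and use $x\le1/2$. This gives

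$$\lambda\sqrt{N/\alpha_\ell}\ge1-\frac{\tau}{\sqrt{\kappa q}}-\sqrt2\,\Psi-\sqrt2\,\varepsilon. \tag{11}$$

If $x\ge8\chi\Psi$, then $\tau^2\le1/(8\chi)$ and $\Psi\le1/16$. For small $\varepsilon$, the right side of (10) is below $0.48$, while that of (11) exceeds $0.52$. This is a contradiction.

Finally, fix $\theta<\pi/2$ and suppose $x\ge(1+\delta)\chi\Psi$. For large $\kappa$ we have $\psi=\theta$, so the right side of (10) is at most $1/(1+\delta)+o(1)$. Since $\tau\le1$, the right side of (11), without its $\varepsilon$ term, tends to $1$ as $\kappa\to\infty$, uniformly in $x$ and $\chi$. Choosing $\kappa_1$ large and then $\varepsilon$ small again gives a contradiction. $\blacksquare$

## V. Phase Transition on Synthetic Data

The preceding counterexamples have identical outliers. The experiments in [1, Sec. V-B] use independent ones, and there the certificate of Section IV-A is asymptotically optimal.

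**Set-up.** Let $n\to\infty$, with $d/n$, $r/n$, $s/n$ and $(m-s)/n$ tending to positive finite limits and $\lim(r+d)/n<1$. Fix $L$ with $L_T=0$ and $\gamma=(1+o(1))r/(m-s)$. The Gaussian factors used in [1] have this leverage with probability tending to one. Draw the columns of $D$ independently and uniformly from the unit sphere. Independently, give $S_T$ i.i.d. standard Gaussian entries.

**Theorem 9.** *Let $\Phi$ be the limit of*

$$\arcsin\sqrt{\frac d{n-r+s}}+\arcsin\sqrt{\frac s{n-r+s}}+\arctan\sqrt{\frac r{m-s}}.$$

*If $\Phi<\pi/2$, then with probability tending to one, $(L,S)$ is the unique minimizer for some $\lambda$. If $\Phi>\pi/2$, then with probability tending to one, it is a minimizer for no $\lambda>0$.*

*Proof.* Almost surely, $\mathcal K=\{0\}$ and $A=D^\top P_{\mathcal U^\perp}D$ is invertible. Put $\nu=\|A^{-1/2}H\|$. In the certificate, $E_T=0$, $C=0$ and $W_T=\lambda P_{\mathcal U^\perp}DA^{-1}H$. Thus $\|W\|=\lambda\nu$, and Lemma 5 gives unique recovery whenever $\xi<\lambda<1/\nu$.

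Conversely, suppose $(L,S)$ is a minimizer, and take $\Gamma$ from (1). Since $V_T=0$, the columns of $\Gamma_T$ lie in $\mathcal U^\perp$. Multiplying $\Gamma_T$ by $A^{-1/2}D^\top P_{\mathcal U^\perp}$, which has orthonormal rows, gives $\lambda\nu\le1$. Also, $D^\top U=D^\top\Gamma_{T^c}V_{T^c}$ gives $\|D^\top U\|_F\le\lambda\sqrt{m-s}$. Recovery therefore requires

$$\nu\|D^\top U\|_F/\sqrt{m-s}\le1.$$

It remains to evaluate these two criteria. All limits below are in probability. Write $D=D_0\Lambda$ and $H=H_0\Lambda'$, where $D_0$ and $H_0$ have independent $N(0,1/n)$ and $N(0,1/d)$ entries, and $\Lambda,\Lambda'$ normalize the columns. Chi-square concentration and a union bound show that $\Lambda,\Lambda'\to I$ in norm. They also show that both $\xi^2$ and $\|D^\top U\|_F^2/(m-s)$ equal

$$(1+o(1))\frac{dr}{n(m-s)}.$$

Put $A_0=D_0^\top P_{\mathcal U^\perp}D_0$. Both $\|A_0^{-1/2}\|$ and $\|H_0\|$ are bounded in probability, so

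$$\nu=\|A_0^{-1/2}\Lambda^{-1}H_0\Lambda'\|=\|A_0^{-1/2}H_0\|+o(1).$$

The matrices $X=nA_0$ and $Y=dH_0H_0^\top$ are independent $d$-dimensional standard Wishart matrices, with $n-r$ and $s$ degrees of freedom. Let $\Phi_1,\Phi_2,\Phi_3$ be the limits of the three angles in the statement. Johnstone's theorem [9, Sec. 1.1] implies

$$\lambda_{\max}(X^{-1}Y)\to\tan^2(\Phi_1+\Phi_2).$$

It is stated for even $d$. The limit for odd $d$ follows because $\max_{a\neq0}a^\top Ya/a^\top Xa$ is monotone under adding a coordinate.

Hence $\nu\xi$ and $\nu\|D^\top U\|_F/\sqrt{m-s}$ both tend to $\tan(\Phi_1+\Phi_2)\tan\Phi_3$. Since $\Phi_1+\Phi_2<\pi/2$, this limit is below $1$ when $\Phi<\pi/2$ and above $1$ when $\Phi>\pi/2$. $\blacksquare$

Any fixed outlier fraction below one is thus tolerated at a sufficiently small linear rank. The plots in [1] measure precision after thresholding, a weaker criterion, so their success regions may be larger.

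## VI. Discussion

The worst-case robustness of D-RPCA(C) depends on how the dictionary meets the background. The near-orthogonality required in [1] can be removed. The exclusion of partially overlapping subspaces cannot, unless the condition number of the background enters the guarantee. The advantage over OP seen on random data therefore does not extend to all incoherent data.

Three questions remain. We have not determined the optimal dependence on the frame ratio $\chi$. In the overlapping case, the exact constant is open for bounded $\kappa$ and for $\theta=\pi/2$. Finally, our counterexamples place the outliers close to $\mathcal U$, as the models of [1] and [2] permit, and a lower bound on that distance might allow stronger guarantees.

## References

[1] S. Rambhatla, X. Li, J. Ren and J. Haupt, "A dictionary-based generalization of robust PCA with applications to target localization in hyperspectral imaging," arXiv:1902.08304.

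[2] H. Xu, C. Caramanis and S. Sanghavi, "Robust PCA via outlier pursuit," *IEEE Trans. Inf. Theory*, vol. 58, 2012; arXiv:1010.4237.

[3] H. Zhang, Z. Lin, C. Zhang and E. Y. Chang, "Exact recoverability of robust PCA via outlier pursuit with tight recovery bounds," *Proc. AAAI*, 2015.

[4] T. Maunu and G. Lerman, "Robust subspace recovery with adversarial outliers," arXiv:1904.03275.

[5] M. Mardani, G. Mateos and G. B. Giannakis, "Recovery of low-rank plus compressed sparse matrices with application to unveiling traffic anomalies," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] X. Chen and R. Wang, "The masked matrix separation problem: A first analysis," arXiv:2504.19025.

[7] X. Li, J. Ren, S. Rambhatla, Y. Xu and J. Haupt, "Robust PCA via dictionary based outlier pursuit," *Proc. IEEE ICASSP*, 2018.

[8] G. A. Watson, "Characterization of the subdifferential of some matrix norms," *Linear Algebra Appl.*, vol. 170, 1992.

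[9] I. M. Johnstone, "Multivariate analysis and Jacobi ensembles: Largest eigenvalue, Tracy–Widom limits and rates of convergence," *Ann. Statist.*, vol. 36, pp. 2638–2716, 2008.

[10] R. Bhatia, *Matrix Analysis*. Springer, 1997.

## Appendix: Proofs of Intermediate Results

### A. Proofs for the Recovery Guarantees

*Proof of Lemma 5.* By (4), $\Gamma\Gamma^\top=P_{\mathcal U}+WW^\top$, and the two summands act on orthogonal subspaces. Hence $\|\Gamma\|=1$. Every feasible pair satisfies

$$\|\hat L\|_*+\lambda\|\hat S\|_{1,2}\ge\langle\Gamma,\hat L\rangle+\langle D^\top\Gamma,\hat S\rangle=\langle\Gamma,M\rangle.$$

Equality holds at $(L^\circ,S^\circ)$, so it holds term by term at every minimizer. By (C2), $\hat S_{T^c}=0$.

Equality in the nuclear norm term forces $\|\Gamma^\top a\|=1$ for each left singular vector $a$ in a compact SVD of $\hat L$. By (C1), each such $a$ lies in $\mathcal U$. Since $\hat L_{T^c}=B$, we obtain $\operatorname{col}(\hat L)=\mathcal U$. The assumption $M_j\notin\mathcal U$ then forces $\hat S_j\ne0$ on $T$.

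Finally, the columns of $\hat L-L=D(S-\hat S)$ lie in $\mathcal K$. If $\mathcal K=\{0\}$, then $(\hat L,\hat S)=(L,S)$. $\square$

*Proof of Lemma 6.* The definitions of $E$ and $C$ give

$$\sin^2\varphi=\max_{0\ne y\in\mathcal U}\frac{\|L_T^{\circ\top}y\|^2}{\|L_T^{\circ\top}y\|^2+\|B^\top y\|^2},\qquad \|C\|^2=\max_{0\ne y\in\mathcal U}\frac{\|L_T^{\circ\top}y\|^2}{\|B^\top y\|^2}.$$

Thus $\|C\|=\tan\varphi$ and $\|W\|\le\|W_T\|\sqrt{1+\|C\|^2}=\|W_T\|/\cos\varphi$.

Any $y\in P_{\mathcal U^\perp}\mathcal R$ equals $P_{\mathcal U^\perp}y'$ for some $y'\in\mathcal R'$ with $\|y'\|\le\|y\|/\sin\theta$. Since $\|y\|^2=\langle P_{\mathcal R'}y,y'\rangle$, we have $\|P_{\mathcal R'}y\|\ge\|y\|\sin\theta$. Apply this to the range of $W_T=\Gamma_T-E_T$. By (4),

$$\|W_T\|\sin\theta\le\|P_{\mathcal R'}W_T\|\le\eta+\cos\theta\sin\varphi<\sin\theta\cos\varphi.$$

Therefore $\|W\|<1$. $\square$

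*Proof of Lemma 8.* The argument adapts the usual proof of the Kantorovich inequality. Put $p=\|G\|$. Since $G^2\succeq BB^\top$, (6) gives

$$\|G^{-1}L_T\|\le\|V_T\|/\sqrt{1-x}\le\eta.$$

For a unit vector $a\in\mathbb R^s$, define

$$y=E_Ta,\qquad f=G^{-1}(L_T^\circ-L_T)a.$$

Then $\|y-f\|\le\eta$ and $Gf\in\mathcal K$. By (4), $\|P_{\mathcal K}y\|=\|P_{\mathcal K}\Gamma_Ta\|\le\eta$. Hence

$$f^\top Gf=\langle y,Gf\rangle+\langle f-y,Gf\rangle\le2\eta\|Gf\|. \tag{12}$$

Since $\|Gf\|^2\le p\,f^\top Gf$, it follows that $\|Gf\|\le2\eta p$. Thus $\|L_T^\circ a\|=\|Gy\|\le3\eta p$. As $a$ is arbitrary,

$$p^2\le\|B\|^2+\|L_T^\circ\|^2\le\sigma_1(L)^2+9\eta^2p^2. \tag{13}$$

Now put $f'=(I-G/p)f$, so that $\|y-f'\|\le3\eta$. Using $0\preceq I-G/p\preceq I$ and (12),

$$f'^\top Gf'\le f^\top Gf-\frac{\|Gf\|^2}{p}\le2\eta\|Gf\|-\frac{\|Gf\|^2}{p}\le\eta^2p. \tag{14}$$

For a lower bound, let $\sigma=\sqrt{1-x}\,\sigma_r(L)$. On $\mathcal U$, (6) gives

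$$G(I-E_TE_T^\top)G=BB^\top\succeq\sigma^2I.$$

Equivalently, $G^2\succeq\sigma^2(I-E_TE_T^\top)^{-1}$. The matrix square root preserves the positive semidefinite order [10, Ch. V], so

$$G\succeq\sigma(I-E_TE_T^\top)^{-1/2}.$$

We may assume $\sin\varphi>3\eta$. Choose $a$ to be a leading right singular vector of $E_T$. Then $y$ has norm $\sin\varphi$ and is an eigenvector of $E_TE_T^\top$ with eigenvalue $\sin^2\varphi$. Therefore

$$f'^\top Gf'\ge\frac{\sigma}{\cos\varphi}\Big\langle f',\frac y{\|y\|}\Big\rangle^2\ge\frac{\sigma(\sin\varphi-3\eta)^2}{\cos\varphi}.$$

Combining this with (14) gives $\sin\varphi\le3\eta+\eta\sqrt{(p/\sigma)\cos\varphi}$. Finally, (13) and $x\le\eta^2$ give $p/\sigma\le\kappa/(1-9\eta^2)$. $\square$

### B. Proof for the Lower Bounds

*Proof of Lemma 7.* Put $Q=\operatorname{pol}(M)$ and $g=Qt$. The columns of $M$ on $T$ are identical, so those of $Q$ all equal $g/\sqrt s$. Comparing the minimizer with $(M,0)$ and using $Q\in\partial\|M\|_*$ gives

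$$\lambda\|\hat S\|_{1,2}\le\|M\|_*-\|M-D\hat S\|_*\le\langle D^\top Q,\hat S\rangle\le\sqrt{\alpha_u/s}\,\|P_{\mathcal R}g\|\,\|\hat S\|_{1,2}.$$

Since $\hat S\neq0$, it suffices to show that $g\to h\sin\psi-w\cos\psi$.

We have $M^\top w=-\varepsilon t\sin\theta$. Thus $t$ lies in the row space of $M$, and $g$ is a unit vector in $\mathcal U+\operatorname{span}(w)$. The same identity gives

$$w^\top g=-\frac{w^\top(MM^\top)^{1/2}w}{\varepsilon\sin\theta}\le0.$$

As $\varepsilon\downarrow0$, every limit point of $Q$ belongs to $\partial\|M_0\|_*$. Hence $P_{\mathcal U}g\to\operatorname{pol}(M_0)t=h\sin\psi$. Because $\|g\|=1$ and $w^\top g\le0$, its remaining coordinate tends to $-\cos\psi$. $\square$

### C. Comparison with the Earlier Interval

The parameter $\mu$ of [1] satisfies

$$1-\mu^2=\min_Z\frac{\|P_{\mathcal U^\perp}Z(I-VV^\top)\|_F^2}{\|Z\|_F^2},$$

where $Z\ne0$ is supported on $T$ and has columns in $\mathcal R$. If $\mathcal K\ne\{0\}$, then $\mu=1$. Otherwise, the Kronecker structure of this quadratic form gives $1-\mu^2=\sin^2\theta\cos^2\varphi$. In particular, $\cos\theta\le\mu$ and $\sin\varphi\le\mu$.

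The interval in [1, Thm. 3] has endpoints

$$\lambda^{\min}=\frac{\xi+\sqrt{rs\alpha_u}\,\mu C_c}{1-sC_c},\qquad \lambda^{\max}=\frac{\sqrt{\alpha_\ell}(1-\mu)-\sqrt{r\alpha_u}\,\mu}{\sqrt s}.$$

Here $C_c=\chi\gamma\beta/(1-\mu)^2$ and $\beta=\|P_{\mathcal U^\perp}P_{\mathcal R}\|^2\ge\sin^2\theta$. That theorem needs $sC_c<1$ and $\lambda^{\max}>0$.

For the upper endpoint,

$$\sin(\theta-\varphi)\ge\sqrt{1-\mu^2}-\mu^2\ge1-2\mu\ge\lambda^{\max}\sqrt{s/\alpha_\ell}>0.$$

For the lower endpoint, $(1-\mu)^2\le1-\mu^2$ gives $C_c\ge\gamma/\cos^2\varphi$, and hence $\rho\le sC_c<1$. Also, $\xi\le\mu\sqrt{\alpha_u\gamma}$ gives $\xi\rho\le\sqrt{s\alpha_u}\,\mu C_c$. Thus $\xi(1+\rho)/(1-\rho)\le\lambda^{\min}$, and (3) contains $(\lambda^{\min},\lambda^{\max})$. $\square$
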